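# On semiparametric $M$-estimation in single-index regression: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delecroix, Hristache and Patilea estimate a single-index regression by maximizing a trimmed leave-one-out criterion jointly in the index and the bandwidth. Their main theorem asserts asymptotic normality of the index estimator and asymptotic optimality of the bandwidth. We give a short proof that replaces $U$-process theory by one elementary martingale inequality. It uses their moment and smoothness assumptions, together with the identification and nondegeneracy conditions that their argument leaves implicit.

With the ideal trimming, to which their proof reduces, we obtain both conclusions at every trimming level. With the data-driven trimming the theorem is false as stated, because a slowly converging pilot estimator can destroy root-$n$ consistency. For this trimming, at every level outside a Lebesgue-null set, we prove optimality of the bandwidth for all the pilots they allow, and asymptotic normality for pilots with rate $n^{-2/15}$. One pass of the procedure produces such a pilot.

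**Key words:** single-index model, semiparametric $M$-estimator, bandwidth selection, trimming, self-normalized martingales.

**MSC:** 62G05, 62G08, 62G20.

## 1 Introduction

Let $Z_i=(Y_i,X_i)$, $1\le i\le n$, be independent copies of $Z=(Y,X)\in\mathbb R\times\mathbb R^d$, and suppose that $E(Y\mid X)=E(Y\mid X\theta_0)$. Here $x\theta=(1,\theta^T)x$ for $\theta\in\Theta\subset\mathbb R^{d-1}$. Let $f_\theta$ be the density of $X\theta$, $r_\theta(t)=E(Y\mid X\theta=t)$ and $\gamma_\theta=r_\theta f_\theta$. With $K_h=K(\cdot/h)/h$, their leave-one-out estimators are

$$\hat f^i_{\theta,h}(t)=\frac1{n-1}\sum_{j\ne i}K_h(t-X_j\theta),\quad \hat\gamma^i_{\theta,h}(t)=\frac1{n-1}\sum_{j\ne i}Y_jK_h(t-X_j\theta),\quad \hat r^i_{\theta,h}=\frac{\hat\gamma^i_{\theta,h}}{\hat f^i_{\theta,h}}.$$

Delecroix, Hristache and Patilea (2004), hereafter DHP, study a maximizer $(\hat\theta,\hat h)$ of

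$$\hat S(\theta,h)=\frac1n\sum_{i=1}^n\tau_i\,\psi\big(Y_i,\hat r^i_{\theta,h}(X_i\theta)\big),\qquad h\in\mathcal H_n=[c_1n^{-\beta_2},c_2n^{-\beta_1}],$$

where $1/8<\beta_1<\beta_2<1/4$. Given a level $c>0$, a pilot estimator $\theta_n$ and a sequence $h_n\in\mathcal H_n$, their *data-driven trimming* is

$$\tau_i=I\{\hat f^i_{\theta_n,h_n}(X_i\theta_n)\ge c\}.\tag{1.1}$$

It imitates the *ideal trimming* $I_i=I_A(X_i)$, where $A=\{x:f_{\theta_0}(x\theta_0)\ge c\}$. Theorem 4.1 of DHP states that $\hat\theta$ is asymptotically normal and that $\hat h$ is equivalent to an optimal bandwidth of order $n^{-1/5}$.

Joint maximization goes back to Härdle, Hall and Ichimura (1993), who treated least squares with $\theta$ and $h$ already confined to the right orders. DHP lift these restrictions by means of the $U$-process inequalities of Sherman (1994). Hristache, Li and Patilea (2016) follow the same scheme for a related estimator. Escanciano, Jacho-Chávez and Lewbel (2014) give general uniform expansions that allow random trimming and data-dependent bandwidths.

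In this paper we give a direct proof, under the assumptions listed in Appendix A. For the ideal trimming it yields both conclusions at every level $c$. For (1.1) the stated theorem is false, and we prove a corrected version in which normality requires a rate for the pilot. For (1.1) we also exclude a Lebesgue-null set of levels. A counterexample shows that a rate is necessary; we do not show that the exclusion of these levels is.

Several devices are borrowed. Splitting the criterion and working on a polynomial grid come from Härdle, Hall and Ichimura (1993). Lemma B.1 rests on the supermartingale of Bercu and Touati (2008, Lemma B.1). Reading a quadratic form as a martingale is classical (Hall (1984)), and so is the argmax step (Sherman (1994)). Appendix E uses arguments of Wald (1949) and Schuster (1969). Trimming on the estimated index in a second stage appears in Klein and Shen (2010).

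Section 2 explains the approach, section 3 derives the conclusions from two expansions, and section 4 states the theorem. Section 5 contains the counterexample and section 6 concludes. The appendices give the assumptions and the remaining proofs.

## 2 Motivations

### 2.1 Conditioning on the design

DHP linearize the denominator of $\hat r$ and differentiate the criterion in $\theta$. This produces $U$-processes of order up to three, and each Hoeffding projection then needs an entropy bound.

Given the covariates, however, $\hat r^i$ is already linear in the responses and does not involve $Y_i$. Its product with a centered function of $Z_i$, summed over $i$, is therefore the sum of a forward and a backward martingale. Moreover, $\hat r^i$ only uses observations whose index is within $h$ of the $i$th one, so sums of squares split into independent blocks. Every remainder has a power of $n$ to spare, and a union bound gives uniformity.

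### 2.2 Trimming and pilot estimation

DHP pass from (1.1) to the ideal trimming by showing that the two criteria differ by a vanishing fraction of their value. This does not suffice, since the limit law of $\hat\theta$ depends on increments of order $1/n$. The smoothing bias, of order $h^2$, cancels from the score when the trimming is a function of $X\theta_0$. Under (1.1) a term of order $h^2|\theta_n-\theta_0|$ can survive. We therefore keep the actual trimming throughout.

## 3 Methodology

Put $V=X\theta_0$ and $v_\theta(t)=\operatorname{var}(Y\mid X\theta=t)$, and drop the subscript $\theta_0$ from $f,r,\gamma,v$. Fix $c'\in(0,c)$ and let $J=\{i:f(V_i)\ge c'\}$. On $\{f(V)\ge c'\}$ define

$$\eta=\partial_2\psi(Y,r(V)),\qquad w=-\partial^2_{22}\psi(Y,r(V)),\qquad g=\frac{\partial}{\partial\theta}\,r_\theta(X\theta)\Big|_{\theta=\theta_0},$$

and set these variables to zero elsewhere. Let $\bar w=E(w\mid X)$. The orthogonality conditions of DHP read

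$$E(\eta\mid X)=0,\qquad E(wg\mid V)=0.\tag{3.1}$$

With $K_1=\int u^2K$, $K_2=\int K^2$ and $b=\frac{K_1}2(r''+2r'f'/f)$, define

$$M_0=E(\eta^2gg^TI_A),\quad W_0=E(wgg^TI_A),\quad C_1=\tfrac12E[wb(V)^2I_A],\quad C_2=\tfrac{K_2}2E\Big[\frac{w\,v(V)}{f(V)}I_A\Big],$$

and $h_n^{opt}=(C_2/4C_1)^{1/5}n^{-1/5}$. By (3.1), $W_0$ equals the matrix that DHP define through the Hessian. The constants $C_1,C_2$ are those produced by their proof, in their equation (C.1). Their display (4.1) has the opposite sign and $r(V)$ in place of $Y$.

Let $\ell=1+|X|$ and $\Theta_n=\{\theta:|\theta-\theta_0|\le d_n\}$. We suppose that $d_n\to0$ if $X$ is bounded and that $d_n\ln n\to0$ otherwise. Since $\max_i\ell_i=O_P(\ln n)$, in both cases $d_n\max_i\ell_i=o_P(1)$. Write

$$\delta=\theta-\theta_0,\qquad\Delta=|\delta|+n^{-1/2},\qquad\rho=h^2+(nh)^{-1/2}.$$

*All stochastic orders are uniform in the free indices*, such as $i$, $\theta\in\Theta_n$ and $h\in\mathcal H_n$. The notation $R=\tilde O(a)$ means that $\sup|R|/a=O_P(\ln^kn)$ for some $k$. On $\mathcal H_n$ both $h$ and $\rho/h$ are $O(n^{-1/8})$, so they absorb logarithms. Also $n^{-1/2}\le\sqrt h\,\rho$.

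We use only the following property of the trimming. The ideal trimming has it trivially.

**Condition T.** The proportion $\pi_n=n^{-1}\sum_i|\tau_i-I_i|$ is $o_P(1)$. With probability tending to one, $(\tau_i)$ belongs to a list $\mathcal T_n$ of at most $n^C$ vectors of $\{0,1\}^n$ that vanish outside $J$. The list is determined by $X_1,\dots,X_n$.

Our martingale bounds hold simultaneously for all members of $\mathcal T_n$. In proving them we may thus treat $\tau$ as a function of the covariates. Furthermore, for integrable $\phi$,

$$\frac1n\sum_i|\tau_i-I_i|\,|\phi(Z_i)|=o_P(1),\qquad\text{hence}\qquad\frac1n\sum_i\tau_i\phi(Z_i)\xrightarrow{P}E[\phi(Z)I_A].\tag{3.2}$$

Indeed, for every $k$ the first average is at most $k\pi_n+n^{-1}\sum_i|\phi(Z_i)|I\{|\phi(Z_i)|>k\}$.

Let $e_i=\hat r^i_{\theta_0,h}(V_i)-r(V_i)$, $T(h)=\hat S(\theta_0,h)$ and $\Gamma(h)=C_1h^4+C_2/(nh)$. Under Condition T, Appendices C and D show that

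$$T(h)=T_0-\Gamma(h)+o_P(\rho^2),\qquad\frac1n\sum_{i\in J}e_i^2=O_P(\rho^2),\tag{3.3}$$

$$\hat S(\theta,h)-T(h)=\delta^TG_n(h)-\tfrac12\delta^TW_0\delta+o_P(\Delta^2)+\tilde O(\Delta\rho^2/h).\tag{3.4}$$

Here $T_0=n^{-1}\sum_i\tau_i\psi(Y_i,r(V_i))$ and

$$G_n(h)=\frac1n\sum_i\tau_i\eta_ig_i-\frac1n\sum_i(\tau_i-I_i)\bar w_ig_ie_i.\tag{3.5}$$

In the rest of this section Condition T holds and $(\hat\theta,\hat h)$ maximizes $\hat S$ over $\Theta_n\times\mathcal H_n$. We write $\hat\delta=\hat\theta-\theta_0$.

### 3.1 Behavior of $\hat h$

The first term in (3.5) is $\tilde O(n^{-1/2})$ by Lemma B.1. The second is $o_P(\rho)$ by the Cauchy–Schwarz inequality, (3.2) and (3.3). Hence $G_n(h)=o_P(\rho)$. Since $\Gamma(h)\asymp\rho^2$ and $W_0$ is positive definite, adding (3.3) and (3.4) gives

$$T_0-\hat S(\theta,h)=(1+o_P(1))\big[\Gamma(h)+\tfrac12\delta^TW_0\delta\big].$$

Comparison of $(\hat\theta,\hat h)$ with $(\theta_0,h_n^{opt})$ yields

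$$\Gamma(\hat h)+\tfrac12\hat\delta^TW_0\hat\delta\le(1+o_P(1))\,\Gamma(h_n^{opt}).$$

Now $\Gamma(sh_n^{opt})/\Gamma(h_n^{opt})=(s^4+4/s)/5$, which has a well-separated minimum equal to $1$ at $s=1$. Therefore

$$\hat h/h_n^{opt}\xrightarrow{P}1,\qquad\hat\theta-\theta_0=o_P(n^{-2/5}).\tag{3.6}$$

### 3.2 Limit law of $\hat\theta$

At $h=\hat h$ we have $\rho^2/h=O_P(n^{-3/5})$, so the whole remainder in (3.4) is $o_P(\Delta^2)$. Let $\delta^*=W_0^{-1}G_n(\hat h)$, and suppose that $|\delta^*|\le d_n$ with probability tending to one. Comparing $\hat\theta$ with $\theta_0+\delta^*$ gives

$$(\hat\delta-\delta^*)^TW_0(\hat\delta-\delta^*)\le o_P\big(|\hat\delta|^2+|\delta^*|^2+n^{-1}\big),$$

and consequently

$$\hat\theta-\theta_0=\delta^*+o_P(|\delta^*|+n^{-1/2}).\tag{3.7}$$

Call $\alpha$ *admissible* if $\alpha(1-1/q)>1/10$ for some $q\in(4,\infty]$ with $\bar w\in L^q$. By Assumption A.3, $\alpha=2/15$ is always admissible. Every $\alpha>1/10$ is admissible when $\bar w$ is bounded, as it is for quasi-likelihoods.

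Suppose that $\pi_n=O_P(n^{-\alpha})$ with $\alpha$ admissible. Then the trimming error drops out of $G_n(\hat h)$. (For the ideal trimming there is nothing to prove.) We have $e_i=\tilde O(\rho)$ and $g_i=\tilde O(1)$ by Lemma B.3. By Hölder's inequality, the second term of $G_n(\hat h)$ is thus $\tilde O(n^{-2/5-\alpha(1-1/q)})=o_P(n^{-1/2})$.

For the first term, keep only the members of $\mathcal T_n$ that differ from $(I_i)$ in at most $n^{1-\alpha/2}$ places. For these, by Cauchy–Schwarz,

$$\sum_i|\tau_i-I_i|\,|g_i|^2\big[\eta_i^2+E(\eta_i^2\mid X_i)\big]=\tilde O(n^{1-\alpha/4}).$$

Lemma B.1 then gives $\sum_i(\tau_i-I_i)\eta_ig_i=o_P(\sqrt n)$. Hence $G_n(\hat h)=n^{-1}\sum_iI_i\eta_ig_i+o_P(n^{-1/2})$. If $\sqrt n\,d_n\to\infty$, then (3.7) applies, and the central limit theorem yields

$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,W_0^{-1}M_0W_0^{-1}).\tag{3.8}$$

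## 4 The main results

Call the level $c$ *regular* if $f'(t)\ne0$ whenever $f(t)=c$. By Sard's theorem, Lebesgue-almost every level is regular.

**Theorem 4.1** *Suppose that the assumptions of Appendix A hold. Let $(\hat\theta,\hat h)$ maximize $\hat S$ over $\Theta\times\mathcal H_n$ if $X$ is bounded. Otherwise let it maximize $\hat S$ over $\Theta_n\times\mathcal H_n$, where $d_n\ln n\to0$ and $\sqrt n\,d_n\to\infty$.*

*a) With the ideal trimming, (3.6) and (3.8) hold, whether or not $c$ is regular.*

*b) With the trimming (1.1), let $c$ be regular. Let $\theta_n-\theta_0$ be $o_P(1)$ if $X$ is bounded and $o_P(1/\ln n)$ otherwise. Then (3.6) holds.*

*c) In the setting of b), (3.8) holds if $\theta_n-\theta_0=O_P(n^{-\alpha})$ for an admissible $\alpha$, for instance $\alpha=2/15$. In particular, (3.6) and (3.8) hold for the estimator obtained by repeating the procedure once, with the $\hat\theta$ of b) as pilot.*

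**Proof.** Condition T holds trivially in a), and by Lemma E.2 in b) and c). If $X$ is bounded, $\hat\theta$ is consistent by Lemma E.1. It then lies in $\Theta_n$ with probability tending to one, for some $d_n\to0$ with $d_n\ge n^{-2/5}$. In all cases section 3.1 therefore gives (3.6).

In a), $\pi_n=0$. In c), Lemma E.2 gives $\pi_n=O_P(n^{-\alpha'})$ for an admissible $\alpha'$, since the admissible exponents form an open half-line containing $2/15$. Section 3.2 gives (3.8) in both cases. The last assertion follows from the rate in (3.6). ■

REMARK. Suppose that $c$ is not regular but $P(f(V)=c)=0$, which Assumption 1.4 of DHP guarantees for small $c$. Part b) remains true if $K$ is piecewise polynomial, like the quartic kernel of DHP, or if the pilot takes its values in a fixed grid of polynomial size. The proof is at the end of Appendix E. Apart from this, we leave non-regular levels open for the trimming (1.1).

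## 5 A counterexample

Let $X=(V,U)$ have density $\varphi$, either standard normal on $\mathbb R^2$ or proportional to $(1-|x|^2)_+^3$. Let $Y=V+\varepsilon$, with $\varepsilon$ standard normal and independent of $X$. Take $\psi(y,r)=-(y-r)^2/2$, $\Theta=[-1,1]$ and $0<c<f(0)$. In the normal case take $d_n=(\ln n)^{-2}$.

Here $\theta_0=0$. By rotation invariance, $f_\theta(t)=f(t/\sigma)/\sigma$ and $r_\theta(t)=t/\sigma^2$, where $\sigma^2=1+\theta^2$. The conditional moments of $(Y,X)$ of order at most two given $X\theta=t$ are polynomials in $t$, with coefficients smooth in $\theta$. The density $f$ is $C^3$ and takes each positive value at most twice.

On $\{f(V)\ge c'\}$ we have $\eta=\varepsilon$, $w=1$, $g=U$ and $b=K_1f'/f$. Moreover $A=\{|V|\le s\}$ for some $s>0$, and $c$ is regular. The population criterion of Assumption A.6 is a constant minus $\frac12E[(V-r_\theta(X\theta))^2I_A]$, so it identifies $\theta_0$. Thus all the assumptions of DHP hold. So do those of Appendix A, if $\beta_1<1/5<\beta_2$.

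**Proposition 5.1** *In either model, use the trimming (1.1) with a pilot $\theta_n=n^{-\alpha}+O_P(n^{-1/4})$, where $0<\alpha<1/10$. Then $n^{2/5+\alpha}\hat\theta$ converges in probability to a nonzero constant. In particular, $\sqrt n\,|\hat\theta-\theta_0|\to\infty$ in probability.*

A root-$n$ consistent estimator shifted by $n^{-\alpha}$ is such a pilot, and DHP allow it. Their theorem therefore fails for bounded and for unbounded $X$. Since $\bar w$ is bounded here, the threshold $1/10$ in the definition of admissibility cannot be lowered.

**Proof.** By Theorem 4.1 b), (3.6) holds. In the notation of Appendix B, (C.1) gives

$$e_i=h^2b(V_i)+\tilde O(h\rho)+\sum_jL_{ij}\varepsilon_j.$$

By Lemmas B.2 a) and B.3, $\sum_i(\tau_i-I_i)U_iL_{ij}=\tilde O(1)$. Lemma B.1 then shows that the $\varepsilon_j$ contribute $\tilde O(n^{-1/2})$ to (3.5). Hence

$$G_n(\hat h)=-\hat h^2\,\frac1n\sum_i(\tau_i-I_i)U_ib(V_i)+\tilde O(n^{-1/2}).$$

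Put $\vartheta=n^{-\alpha}$. By (E.1), $\hat f^i_{\theta_n,h_n}(X_i\theta_n)=f_\vartheta(X_i\vartheta)+\tilde O(n^{-1/4})$ for $i\in J$. Thus, except for a proportion $O_P(n^{-1/5})$ of the indices, $\tau_i$ equals

$$I\{f_\vartheta(X_i\vartheta)\ge c\}=I\{|V_i+\vartheta U_i|\le s_n\},$$

where $s_n\to s$ is nonrandom. By Chebyshev's inequality and $E(U\mid V)=0$, the average in $G_n(\hat h)$ is $\Phi(\vartheta,s_n)+\tilde O(n^{-1/5})$, where

$$\Phi(\vartheta,t)=\int u\int_{-t-\vartheta u}^{t-\vartheta u}b(y)\varphi(y,u)\,dy\,du.$$

We have $\Phi(0,t)=0$, and $\partial_\vartheta\Phi$ is continuous near $(0,s)$. Since $b$ is odd and $b(s)<0$,

$$\partial_\vartheta\Phi(0,s)=-2b(s)\int u^2\varphi(s,u)\,du>0.$$

As $2/5+\alpha<1/2$, it follows that $n^{2/5+\alpha}G_n(\hat h)\to-(C_2/4C_1)^{2/5}\partial_\vartheta\Phi(0,s)$ in probability. Now apply (3.7). ■

## 6 Conclusions

Under the assumptions of Appendix A, two expansions and one comparison give both the bandwidth and the limit law, with no $U$-process theory. The expansions also isolate the effect of trimming, which is the second term of (3.5). At regular levels this term does not affect the first-order behavior of the bandwidth, but it can dominate the error of $\hat\theta$. A second pass of the procedure removes it.

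## A Appendix: assumptions

The numbers in brackets refer to Appendix A of DHP. Assumptions A.1–A.5 follow from theirs. We do not use their Assumptions 1.4 and 1.6 d).

**A.1** [1.1–1.3, 1.5] The set $\Theta$ is compact, $\theta_0$ is interior to it, and the model of section 1 holds. Moreover $EY^4<\infty$, and $Ee^{\lambda|X|}<\infty$ for some $\lambda>0$.

**A.2** [1.6, 1.7] As functions of $(\theta,t)\in\Theta\times\mathbb R$, $f_\theta(t)$ is uniformly continuous, and $r_\theta(t)$ and $v_\theta(t)$ are continuous. The derivatives $f''_\theta(t)$ and $\gamma''_\theta(t)$ in $t$, and the gradient $\nabla_\theta r_\theta(t)$ at fixed $t$, exist and are Lipschitz on compact sets.

**A.3** [1.8–1.10] We have $\psi\le0$, after subtracting a function of $y$. The function $\psi(y,\cdot)$ is twice differentiable on a set $R$, whose interior contains $r_\theta(t)$ whenever $f_\theta(t)>0$. On a fixed neighborhood of $\{r(t):f(t)\ge c'\}$, we have $|\partial_2\psi|+|\partial^2_{22}\psi|\le\Psi(y)$, and $\partial^2_{22}\psi(y,\cdot)$ is Lipschitz with constant $\Psi(y)$. Here $E\Psi(Y)^q<\infty$ for some $q>4$.

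**A.4** [1.11] The kernel $K$ is a symmetric differentiable density with compact support, say in $[-1,1]$, and $K'$ has bounded variation. In particular $K$ is Lipschitz.

**A.5** [1.12, 1.13] Conditions (3.1) hold and $W_0$ is positive definite.

DHP do not list the next conditions, nor $\sqrt n\,d_n\to\infty$, but they rely on them. The first two are needed for $h_n^{opt}$ to be defined and attainable. The others correspond to (E.2) and Proposition E.1 iii) in their consistency proof.

**A.6** We have $C_1,C_2>0$, and $h_n^{opt}\in\mathcal H_n$ for large $n$. If $X$ is bounded, $\theta_0$ is the unique maximizer of $S(\theta)=E[\psi(Y,r_\theta(X\theta))I_A]$, and $\psi(Y,r(V))$ is integrable on $\{f(V)\ge c'\}$ for some $c'<c$.

A retained summand of $\hat S$ is read as $-\infty$ if $\hat r$ is undefined or lies outside $R$. Note that $f$ is integrable and uniformly continuous, so $\{f\ge c'\}$ is compact.

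## B Appendix: technical lemmas

Let $\mathcal X=\sigma(X_1,\dots,X_n)$, $\mathcal V=\sigma(V_1,\dots,V_n)$ and $\varepsilon_j=Y_j-r(V_j)$. Given either $\sigma$-field, the $Z_j$ are independent and the $\varepsilon_j$ are centered.

**Lemma B.1** *Consider at most $n^C$ sums $M=\sum_kd_k$. Suppose that each is a finite sum of square integrable martingale differences, possibly conditionally on $\mathcal X$ or $\mathcal V$. Put $Q=\sum_k[d_k^2+E(d_k^2\mid\text{past})]$. If $Q=\tilde O(a^2)$, with $a>0$ nonrandom and possibly depending on the sum, then $M=\tilde O(a)$.*

**Proof.** For real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. Hence

$$E\big[e^{\lambda d_k-\lambda^2d_k^2/2}\mid\text{past}\big]\le e^{\lambda^2E(d_k^2\mid\text{past})/2},$$

and $Ee^{\lambda M-\lambda^2Q/2}\le1$. Take $\lambda=\pm1/a$ and apply Markov's inequality. With probability at least $1-2/n$, all the sums satisfy $|M|/a\le Q/(2a^2)+(C+1)\ln n$. ■

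For independent $\zeta_k$ and $d_k=\zeta_k-E\zeta_k$, we have $Q\le\sum_k(2\zeta_k^2+3E\zeta_k^2)$.

We also apply Lemmas B.1 and B.4 with parameters $\theta,t,h$ ranging over bounded sets. With probability tending to one, each sum concerned is Lipschitz in these parameters with a constant polynomial in $n$. This is because $K$ is Lipschitz, the data are polynomially bounded, and the denominators are bounded below by Lemma B.2. Each bound $a$ exceeds a negative power of $n$ and varies by a bounded factor between neighboring points of a fine grid. A grid of mesh $n^{-C}$, with $C$ large, therefore suffices.

Let $z=(\theta,t)$ range over $\Theta\times\Lambda$, with $\Lambda$ a compact interval. Put $N_j(z)=I\{|t-X_j\theta|\le h\}$ and $\kappa_j=1+Y_j^2+E(Y_j^2\mid X_j)$.

**Lemma B.2** *a) $\sum_j\kappa_jN_j(z)=O_P(nh)$.*

*b) The functions $f_\theta(t)$ and $\gamma_\theta(t)$ are Lipschitz in $z$. For $\xi=f$ or $\gamma$, the error $\mathcal E(z)=\hat\xi^i_{\theta,h}(t)-\xi_\theta(t)$ satisfies*

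$$\mathcal E(z)=\tilde O(\rho),\qquad\mathcal E(z)-\mathcal E(z')=\tilde O\big((|z-z'|+n^{-1/2})\rho/h\big).$$

*The same bounds hold for $\xi=r$ on $\{z:f_\theta(t)\ge\nu\}$, for any fixed $\nu>0$.*

**Proof.** a) Let $\phi$ be square integrable and $H$ bounded and Lipschitz. Lemma B.1 with $Q=O_P(n)$ gives

$$\sum_j\phi(Z_j)H\Big(\frac{t-X_j\theta}h\Big)=nE\Big[\phi(Z)H\Big(\frac{t-X\theta}h\Big)\Big]+\tilde O(\sqrt n),\tag{B.1}$$

also with one index left out. The remainder is $o_P(nh)$. Take $\phi=\kappa$ and $H(u)=(2-|u|)_+$. The expectation is $O(h)$, because $E(\kappa\mid X\theta=t)=1+2v_\theta(t)+2r_\theta(t)^2$ is bounded on compact sets.

b) By Taylor's formula,

$$E\hat\xi^i_{\theta,h}(t)=\xi_\theta(t)+h^2\int\!\!\int_0^1u^2K(u)(1-s)\,\xi''_\theta(t+shu)\,ds\,du.\tag{B.2}$$

The double integral is bounded and Lipschitz in $z$, so the bias obeys both bounds. For $h=1$ the left side is Lipschitz in $z$, and hence so is $\xi_\theta(t)$.

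For the centered part, let $\zeta_j(z)=Y_j^kK((t-X_j\theta)/h)$, $k=0,1$. Then

$$\zeta_j(z)^2\le C\kappa_jN_j(z),\qquad[\zeta_j(z)-\zeta_j(z')]^2\le C\frac{|z-z'|^2}{h^2}\,\ell_j^2\kappa_j\,[N_j(z)+N_j(z')].$$

Splitting at $\ell_j=\ln^2n$ shows that $E[\ell_j^2\kappa_jN_j(z)]=O(h\ln^4n)$. By a), the two values of $Q$ are $O_P(nh)$ and $\tilde O(n|z-z'|^2/h)$. Apply Lemma B.1 and divide by $(n-1)h$.

Finally, $\hat r-r=[f(\hat\gamma-\gamma)-\gamma(\hat f-f)]/(f\hat f)$, all evaluated at $z$. On $\{f_\theta(t)\ge\nu\}$ the factors $f,\gamma,1/f,1/\hat f$ are $O_P(1)$, with increments $O_P(|z-z'|+n^{-1/2})$. ■

Write $\hat r^i_{\theta,h}(X_i\theta)=\sum_{j\ne i}L_{ij}(\theta)Y_j$ and $L_{ij}=L_{ij}(\theta_0)$, with $L_{ii}=0$. The weights $L_{ij}(\theta)$ are $\mathcal X$-measurable and the $L_{ij}$ are $\mathcal V$-measurable. Put

$$D_i=\hat r^i_{\theta,h}(X_i\theta)-\hat r^i_{\theta_0,h}(V_i),\qquad u_i=D_i-\delta^Tg_i.$$

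**Lemma B.3** *For $i\in J$ and $\theta\in\Theta_n$, we have $|g_i|\le C\ell_i$, $L_{ij}=O_P(1/nh)\,I\{|V_i-V_j|\le h\}$, and*

$$e_i=\tilde O(\rho),\qquad u_i=O_P(\Delta^2\ell_i^2)+\tilde O(\Delta\rho/h),$$

$$\sum_j\kappa_jL_{ij}^2=O_P(\rho^2),\qquad\sum_j\kappa_j[L_{ij}(\theta)-L_{ij}]^2=\tilde O(\Delta^2\rho^2/h^2).$$

**Proof.** We have $\max_i|X_i\theta-V_i|=o_P(1)$. With probability tending to one, $X_i\theta$ thus stays in a fixed compact set and $f_\theta(X_i\theta)\ge c'/2$, so Lemma B.2 applies. By A.2,

$$r_\theta(X_i\theta)-r(V_i)=[r_\theta-r](X_i\theta)+[r(X_i\theta)-r(V_i)]=\delta^Tg_i+O(|\delta|^2\ell_i^2),$$

with $|g_i|\le C\ell_i$. Lemma B.2 b) at $z=(\theta,X_i\theta)$ and $z'=(\theta_0,V_i)$ now bounds $e_i$ and $u_i$.

The denominator of $L_{ij}(\theta)$ is $(n-1)h\hat f^i_{\theta,h}(X_i\theta)\ge nhc'/4$, which bounds $L_{ij}$. Between $\theta_0$ and $\theta$ the numerator changes by $\tilde O(|\delta|/h)[N_j(z)+N_j(z')]$. By Lemma B.2 a), the denominator then changes by $\tilde O(n|\delta|)$. Hence

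$$L_{ij}(\theta)-L_{ij}=\tilde O\big(|\delta|/(nh^2)\big)\,[N_j(z)+N_j(z')].$$

Both sums of squares follow from Lemma B.2 a). ■

**Lemma B.4** *Let $\mathcal F$ be $\mathcal X$ or $\mathcal V$. Let $\xi_i=\xi(Z_i)$ be square integrable, with $E(\xi_i\mid\mathcal F)=0$. Consider at most $n^C$ arrays $p_i=p_{i0}+\sum_{j\ne i}p_{ij}\varepsilon_j$ with $\mathcal F$-measurable coefficients. If*

$$p_i=\tilde O(a)\qquad\text{and}\qquad\sum_{j\ne i}p_{ij}^2\big[\varepsilon_j^2+E(\varepsilon_j^2\mid\mathcal F)\big]=\tilde O(a^2),$$

*then $n^{-1}\sum_i\xi_ip_i=\tilde O(a/\sqrt n)$.*

**Proof.** By Lemma B.1, $p_i^+=\sum_{j>i}p_{ij}\varepsilon_j$ is $\tilde O(a)$. Hence so is $p_i^-=p_i-p_i^+$. Given $\mathcal F$, the sum $\sum_i\xi_ip_i^-$ is a martingale for increasing $i$, and $\sum_i\xi_ip_i^+$ is a martingale for decreasing $i$. For each of them,

$$Q\le\max_i(p_i^\pm)^2\sum_i\big[\xi_i^2+E(\xi_i^2\mid\mathcal F)\big]=\tilde O(na^2).$$

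Apply Lemma B.1 again. ■

We have $\varepsilon_j^2+E(\varepsilon_j^2\mid\mathcal X)\le3\kappa_j$. Also $E(\varepsilon_j^2\mid\mathcal V)=v(V_j)$ is bounded when $L_{ij}\ne0$ and $i\in J$. By Lemma B.3, Lemma B.4 therefore applies in three cases:

- $p_i=\tau_ie_i$, with $\mathcal F=\mathcal X$ and $a=\rho$;
- $p_i=I_ie_i$, with $\mathcal F=\mathcal V$ and $a=\rho$;
- $p_i=\tau_iu_i$, with $\mathcal F=\mathcal X$ and $a=\Delta^2+\Delta\rho/h$.

## C Appendix: the expansion in $h$

**Proposition C.1** *Under the assumptions of Appendix A and Condition T, (3.3) holds.*

**Proof.** By A.3 and Lemma B.3,

$$T(h)-T_0=\frac1n\sum_i\tau_i\eta_ie_i-\frac1{2n}\sum_i\tau_iw_ie_i^2+\tilde O(\rho^3).$$

The first term is $\tilde O(\rho/\sqrt n)=o_P(\rho^2)$ by Lemma B.4. It remains to treat the second.

*The conditional mean.* For $i\in J$ let

$$m_i=E(e_i\mid\mathcal X)=\sum_jL_{ij}[r(V_j)-r(V_i)],\qquad s_i^2=\operatorname{var}(e_i\mid\mathcal X).$$

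If $f(t)\ge c'$, the variable $K_h(t-V_j)[r(V_j)-r(t)]$ is bounded by $CN_j(\theta_0,t)$. By (B.2), its mean is

$$\tfrac12K_1h^2(\gamma''-rf'')(t)+O(h^3)=h^2b(t)f(t)+O(h^3).$$

By Lemmas B.1 and B.2 a), its average over $j\ne i$ is within $\tilde O(\sqrt{h/n})$ of this mean. Put $t=V_i$ and divide by $\hat f^i_{\theta_0,h}(V_i)=f(V_i)+\tilde O(\rho)$. This gives the first formula in

$$m_i=h^2b(V_i)+\tilde O(h\rho),\qquad nh\,s_i^2=K_2\frac{v(V_i)}{f(V_i)}+o_P(1).\tag{C.1}$$

The second follows from (B.1) with $\phi=\operatorname{var}(Y\mid X)$ and $H=K^2$, since $E(\phi\mid V)=v(V)$.

Given $\mathcal X$, the variables $w_i$ and $e_i$ are independent. By (C.1) and (3.2),

$$\frac1{2n}\sum_i\tau_iE(w_ie_i^2\mid\mathcal X)=\frac1{2n}\sum_i\tau_i\bar w_i(m_i^2+s_i^2)=\Gamma(h)+o_P(\rho^2).$$

*The fluctuation.* Let $B_k=\{i\in J:kh\le V_i<(k+1)h\}$ and $\zeta_k=\sum_{i\in B_k}\tau_iw_ie_i^2$. The variable $\zeta_k$ involves only responses with $(k-1)h\le V_j<(k+2)h$. Given $\mathcal X$, the $\zeta_k$ with $k$ in a fixed residue class modulo 3 are therefore independent.

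By Lemma B.2 a), $|B_k|=O_P(nh)$, so that $\zeta_k^2\le O_P(nh)\sum_{i\in B_k}w_i^2e_i^4$. We know that $e_i^4=\tilde O(\rho^4)$. Moreover, since $nh^2\to\infty$,

$$E(e_i^4\mid\mathcal X)\le8m_i^4+24s_i^4+8\sum_jL_{ij}^4E(\varepsilon_j^4\mid X_j)=O_P\big(\rho^4+n(nh)^{-4}\big)=O_P(\rho^4).$$

Each of the three classes thus has $Q=\tilde O(n^2h\rho^4)$. By Lemma B.1,

$$\frac1n\sum_k\big[\zeta_k-E(\zeta_k\mid\mathcal X)\big]=\tilde O(\sqrt h\,\rho^2)=o_P(\rho^2).$$

This proves the first part of (3.3). The same two steps with $w_i=1$ and $\tau_i=I\{i\in J\}$ prove the second. ■

## D Appendix: the expansion in $\theta$

**Proposition D.1** *Under the assumptions of Appendix A and Condition T, (3.4) holds.*

**Proof.** Since $\Delta\max_i\ell_i=o_P(1)$, Lemma B.3 gives $u_i=o_P(\Delta\ell_i)$ and $D_i=O_P(\Delta\ell_i)=o_P(1)$ for $i\in J$. Integrate the expansion

$$\partial_2\psi(Y_i,r(V_i)+s)=\eta_i-w_is+O(\Psi(Y_i)s^2)$$

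from $s=e_i$ to $s=e_i+D_i$. This yields

$$\hat S(\theta,h)-T(h)=\frac1n\sum_i\tau_i\big[\eta_iD_i-w_ie_iD_i-\tfrac12w_iD_i^2\big]+\tilde O(\Delta\rho^2)+O_P(\Delta^3).$$

Substitute $D_i=\delta^Tg_i+u_i$. By (3.2), Lemma B.4 and Lemma B.3, respectively,

$$\frac1n\sum_i\tau_iw_iD_i^2=\delta^TW_0\delta+o_P(\Delta^2),$$

$$\frac1n\sum_i\tau_i\eta_iu_i=\tilde O\big(n^{-1/2}(\Delta^2+\Delta\rho/h)\big)=o_P(\Delta^2),$$

$$\frac1n\sum_i\tau_iw_ie_iu_i=\tilde O(\rho\Delta^2+\Delta\rho^2/h).$$

What is left is $\delta^Tn^{-1}\sum_i\tau_i(\eta_i-w_ie_i)g_i$. Write

$$\tau_iw_ig_i=\tau_i(w_i-\bar w_i)g_i+I_i\bar w_ig_i+(\tau_i-I_i)\bar w_ig_i.$$

The variable $(w_i-\bar w_i)g_i$ is centered given $\mathcal X$. By (3.1), $\bar w_ig_i$ is centered given $\mathcal V$. By Lemma B.4, the first two pieces therefore contribute $\tilde O(|\delta|\rho/\sqrt n)=o_P(\Delta^2)$. The third piece gives the second term of (3.5). ■

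## E Appendix: consistency and the data-driven trimming

**Lemma E.1** *If $X$ is bounded and Condition T holds, the maximizer $\hat\theta$ over $\Theta\times\mathcal H_n$ is consistent.*

**Proof.** By (3.3) and (3.2), $\hat S(\theta_0,h)\to S(\theta_0)$ in probability. Fix $\theta\ne\theta_0$ and define the bounded variable

$$\psi_\nu(Z)=I\{f_\theta(X\theta)\ge\nu\}\,\max\Big\{-\frac1\nu,\ \sup_{u\in R,\ |u-r_\theta(X\theta)|\le\nu}\psi(Y,u)\Big\}.$$

As $\nu\downarrow0$, it decreases almost surely to $\psi(Y,r_\theta(X\theta))$. Hence $E(\psi_\nu I_A)<S(\theta_0)$ for some $\nu$.

Since $X$ is bounded, $\theta$ has a neighborhood whose points $\theta'$ satisfy

$$f_{\theta'}(X\theta')\ge\nu/2\quad\text{and}\quad|r_{\theta'}(X\theta')-r_\theta(X\theta)|\le\nu/2\qquad\text{whenever }f_\theta(X\theta)\ge\nu.$$

Use Lemma B.2 b) and $\psi\le0$. With probability tending to one, $\hat S(\theta',h)\le n^{-1}\sum_i\tau_i\psi_\nu(Z_i)$ for all such $\theta'$ and all $h$. By (3.2), the right side tends to $E(\psi_\nu I_A)$. Finitely many of these neighborhoods cover the complement in $\Theta$ of any open ball around $\theta_0$. ■

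The next proof uses two classical facts (Vapnik and Chervonenkis (1971)). Half-spaces of $\mathbb R^d$ cut at most $(n+1)^{d+1}$ subsets out of $n$ points. Their empirical frequencies are uniformly within $O_P(\sqrt{\ln n/n})$ of their probabilities.

**Lemma E.2** *In the setting of Theorem 4.1 b), Condition T holds. If also $\theta_n-\theta_0=O_P(n^{-\alpha})$, then $\pi_n=O_P(n^{-\alpha'})$ for every $\alpha'<\min(\alpha,1/4)$.*

**Proof.** We have $\tau_i=I\{F(X_i\theta_n)\ge c\}$, where

$$F(t)=\frac1{n-1}\Big[\sum_{j=1}^nK_{h_n}(t-X_j\theta_n)-K_{h_n}(0)\Big]$$

does not depend on $i$. Both $K$ and $K'$ have bounded variation. Integration by parts and the second fact give, uniformly on $\mathbb R$,

$$F^{(k)}-(K_{h_n}*f_{\theta_n})^{(k)}=\tilde O(n^{-1/2}h_n^{-1-k})=o_P(1),\qquad k=0,1.$$

By A.2, $F\to f$ uniformly on $\mathbb R$ and $F'\to f'$ uniformly on compact sets, in probability. (For the latter, note that $f_{\theta_n}-f$ and its second derivative tend to zero on compact sets.) On compact sets, (B.2) also gives

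$$F=f_{\theta_n}+O_P(n^{-1/4}).\tag{E.1}$$

Since $\max_i|X_i\theta_n-V_i|=o_P(1)$, we get $\max_i|F(X_i\theta_n)-f(V_i)|=o_P(1)$. Thus $\tau$ vanishes outside $J$ with probability tending to one. Moreover,

$$\tau_i\ne I_i\quad\text{implies}\quad|f(V_i)-c|\le|F(X_i\theta_n)-f(V_i)|.\tag{E.2}$$

As $P(f(V)=c)=0$, this gives $\pi_n=o_P(1)$.

Because $c$ is regular, the set $\{f=c\}$ is finite. With probability tending to one, $F$ is strictly monotone near each of its points, and $F\ne c$ elsewhere. Then $\{F\ge c\}$ is a union of boundedly many intervals. So $\tau$ is cut out of the sample by boundedly many half-spaces, and the first fact provides the list $\mathcal T_n$.

Finally, suppose that $\theta_n-\theta_0=O_P(n^{-\alpha})$. For $i\in J$, the right side of (E.2) is $\tilde O(n^{-\alpha}+n^{-1/4})$ by (E.1) and Lemma B.2 b). Regularity gives $P(|f(V)-c|\le s)=O(s)$ as $s\to0$. Take $s=n^{-\alpha'}$ and apply Markov's inequality. ■

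**Proof of the remark in section 4.** If $P(f(V)=c)=0$, the proof of Condition T uses regularity only to construct $\mathcal T_n$. For a pilot on a grid, list one vector for each grid point.

For a piecewise polynomial $K$, we use the fact that $m$ polynomials of bounded degree on $\mathbb R^{d-1}$ take $O(m^{d-1})$ sign patterns, zero signs included (Pollack and Roy (1993)). Apply it first to the affine functions $\theta\mapsto X_i\theta-X_j\theta-h_nt$, with $t$ a knot of $K$. On each resulting cell, the $n$ functions $\theta\mapsto\hat f^i_{\theta,h_n}(X_i\theta)-c$ are polynomials of bounded degree. Apply it again to these. ■
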